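# Conditioning and Error of Fast Sum-Product Polynomial Multiplication under Stochastic Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under stochastic rounding, de Oliveira Castro, El Arar, Petit and Sohier bound the error of a sum-product algorithm with multi-linear errors in terms of an algorithm-dependent condition number. For Karatsuba multiplication this number grows polynomially, even on positive inputs. We study how small it can be made by changing the algorithm.

Suppose that two polynomials with $N$ coefficients are multiplied using $N^2/S$ nonscalar multiplications. Let $\bar{\mathcal K}$ be the condition number at the all-ones input, in weighted average over the outputs. We prove that $\bar{\mathcal K}\ge\sqrt S$, that $\bar{\mathcal K}/\sqrt S$ must tend to infinity with $S$, and that $\bar{\mathcal K}\le\sqrt S\,e^{O(\sqrt{\log S})}$ is attained for suitable, very large $N$. The last two results rest on the triangle removal lemma and on Behrend's sets.

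The square root also limits the actual error. In all sufficiently high precisions, any fixed bilinear algorithm has a nonnegative input with expected relative $\ell_1$ error at least $u\sqrt S/200$, where $u$ is the unit roundoff. Finally, for subtractive Karatsuba multiplication with coefficients in $[1/2,1]$, the worst root-mean-square relative error of the central coefficient is $\Theta(N^{\log_2 3-1/2}u)$, provided the precision is at least six bits and $u^2\log_2N\le1$.

## 1. Introduction

*Stochastic rounding* (SR) sends a real number to one of its two floating-point neighbours, with the probabilities that make the error zero on average. Rounding errors then accumulate like a martingale, and many classical error bounds improve by a square root [4, 9].

De Oliveira Castro, El Arar, Petit and Sohier [7] turned this observation into a general method. Consider a directed acyclic graph (DAG) of additions, subtractions and multiplications in which the operands of a multiplication never share a rounding error. Their bound for an output $z$, valid with probability at least $1-\lambda$, is
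$$
\frac{|\hat z-z|}{|z|}\le \mathcal K_z\sqrt{u\big((1+u)^{2m}-1\big)}\,\sqrt{\ln(2/\lambda)}. \tag{1.1}
$$
Both the martingale length $m$ and the condition number $\mathcal K_z$ are read from the DAG. For $mu\le1$ and fixed $\lambda$, the bound has order $\mathcal K_z\sqrt m\,u$.

Their new application is Karatsuba multiplication of polynomials with $N=2^n$ coefficients. There $m=O(\log N)$, but the central coefficient has $\mathcal K=3^n$ on constant positive inputs, where the schoolbook algorithm has $\mathcal K=1$. Almost all of the bound thus comes from $\mathcal K$. This raises the question of how much of its growth is forced by saving multiplications.

The case without any cancellation is classical. Miller [15] showed that strong stability requirements rule out fast evaluation of bilinear forms, and Jerrum and Snir [11] proved exact lower bounds for subtraction-free computation. For algorithms with cancellation, growth factors have been analyzed and optimized in [2, 6, 8], mainly for matrix multiplication. Ju and Solomonik [12] give upper bounds for convolution algorithms. Liu [14] studies the precision needed with a given number of products, for targets of fixed size. Second moments of summation errors are studied in [18]. We know of no earlier sharp trade-off between $\mathcal K$ and the number of multiplications, and of no lower bound for Karatsuba's algorithm under SR.

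Section 3 determines the exponent of this trade-off. Dividing the number of multiplications by $S$ forces the mean condition number $\bar{\mathcal K}$ to be at least $\sqrt S$. Familiar algorithms are far from this value: Karatsuba's has $\bar{\mathcal K}\approx S^{2.41}$, and multiplying blocks by evaluation at roots of unity gives $O(S)$. We construct algorithms with $\bar{\mathcal K}=S^{1/2+o(1)}$ for $N$ large in terms of $S$, and prove that $O(\sqrt S)$ is impossible. When $S$ is at most a small power of $N$, the construction also saves additions and bounds the condition number of every output.

The construction uses the passage from progression-free sets to graphs with few triangles, due to Ruzsa and Szemerédi [17]. It also shares a few correction terms among many products. That idea appears in Coppersmith and Winograd [5]. Its closest precedent is the proof by Pudlák, Rödl and Sgall [16] that certain modified ranks of the polynomial multiplication tensor are $o(N^2)$.

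Section 4 concerns the errors that SR actually commits. It proves a lower bound of order $u\sqrt S$ for every fixed bilinear algorithm in high precision, and finds the exact order of the error of Karatsuba's central coefficient on inputs in $[1/2,1]$. Section 5 discusses the scope of the results.

## 2. Preliminaries

We write $[N]=\{0,\dots,N-1\}$ and use $\|\cdot\|$ for the $\ell_1$ norm. Arithmetic is binary, with precision $p$, unbounded exponents and $u=2^{1-p}$. A number $x$ between consecutive floating-point numbers $x_-<x_+$ is rounded to $x_+$ with probability $(x-x_-)/(x_+-x_-)$, and to $x_-$ otherwise. Each operation uses fresh randomness. The error has mean zero and variance at most $(x_+-x_-)^2/4\le u^2x^2/4$.

Our task is to compute, from $a,b\in\mathbb R^N$, the coefficients
$$r_k=\sum_{i+j=k}a_ib_j,\qquad k\in[2N-1].$$

**Definition 2.1.** A *multiplication DAG* has the $a_i$, the $b_j$ and real constants as leaves, has internal nodes $+,-,\times$, and computes all the $r_k$ in exact arithmetic. A *product* is a $\times$ node whose two operands both depend on variable leaves. A DAG with $M$ products has *speed-up* $S=N^2/M$.

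The DAG is *bilinear* if it has three stages. It computes linear forms in $a$ and, separately, in $b$. It then multiplies $M$ forms in $a$ by forms in $b$. Finally, it combines these products linearly. The first and last stages use only additions, subtractions and multiplications by constant leaves.

The rules of [7] set $\mathcal K=1$ at the leaves and
$$\mathcal K_{x\pm y}=\frac{|x|\mathcal K_x+|y|\mathcal K_y}{|x\pm y|},\qquad \mathcal K_{xy}=\mathcal K_x\mathcal K_y.$$
Form the *absolute DAG* by replacing subtractions by additions and leaves by their absolute values, and let $z^+$ be its value at the node $z$. By induction, $\mathcal K_z=z^+/|z|$. This formula remains meaningful when intermediate values vanish. We write $\mathcal K_k$ for $\mathcal K_{r_k}$.

**Definition 2.2.** The *mean condition number* of a multiplication DAG is
$$\bar{\mathcal K}=\frac{\sum_k r_k\mathcal K_k}{\sum_k r_k}=\frac1{N^2}\sum_k r_k^+\qquad\text{at }a=b=(1,\dots,1).$$

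In particular, some output has $\mathcal K_k\ge\bar{\mathcal K}$ at this input.

Let $T(i,j,k)$ equal $1$ if $i+j=k$ and $0$ otherwise. We call the $N^2$ triples $e=(i,j,i+j)$ *entries*. Any two coordinates determine an entry.

A *term* is a nonzero tensor $t=\alpha\otimes\beta\otimes w$, and its *mass* is $\|\alpha\|\|\beta\|\|w\|$. In lower bounds we rescale the factors so that $\|\alpha\|=\|\beta\|=\|w\|=\ell$. The arithmetic–geometric mean inequality, followed by summation over the entries, gives
$$
|t(i,j,k)|^{2/3}\le\frac{|\alpha_i\beta_j|+|\alpha_iw_k|+|\beta_jw_k|}{3},
\qquad \sum_e|t(e)|^{2/3}\le\ell^2. \tag{2.1}
$$

We use three published results.

**Lemma 2.3** (Behrend [1]). *There is a constant $c_0$ such that, for every $s\ge2$, the set $[s]$ has a subset of size at least $se^{-c_0\sqrt{\log s}}$ with no nontrivial three-term arithmetic progression.*

**Lemma 2.4** (triangle removal [17]). *For every $c>0$ there is $\gamma>0$ such that a graph on $v$ vertices with at least $cv^2$ edge-disjoint triangles has at least $\gamma v^3$ triangles.*

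**Lemma 2.5** (Khintchine's inequality [20]). *For independent uniform signs, $\mathbb E|\sum_\nu\pm x_\nu|\ge(\frac12\sum_\nu x_\nu^2)^{1/2}$.*

## 3. Condition numbers of sum-product computation graphs

This section proves our main result.

**Theorem 3.1.**

1. *Every multiplication DAG with speed-up $S$ has $\bar{\mathcal K}\ge\sqrt S$.*
2. *For every $C$ there is $S_0$, independent of $N$, such that every multiplication DAG with speed-up $S\ge S_0$ has $\bar{\mathcal K}>C\sqrt S$.*
3. *There is a constant $c$ such that, for every $S\ge2$, there are an $N$ and a bilinear DAG without constants whose speed-up is at least $S$ and for which $\bar{\mathcal K}\le\sqrt S\,e^{c\sqrt{\log S}}$.*

### 3.1. Lower bounds

We first extract the quadratic part of the computation, as in Strassen [19], while keeping track of masses.

**Lemma 3.2.** *A multiplication DAG with $M$ products yields a decomposition $T=\sum_\nu t_\nu$ into at most $2M$ terms such that*
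$$\sum_\nu\ell_\nu^3\le\bar{\mathcal K}N^2,\qquad \sum_\nu\ell_\nu^2\le M^{1/3}(\bar{\mathcal K}N^2)^{2/3}.$$

*Proof.* Write $z_0,z_1,z_2$ for the homogeneous parts of degrees $0,1,2$ of a node $z$. If $z=x\pm y$, then $z_2=x_2\pm y_2$. If $z=xy$, then $z_2=x_0y_2+y_0x_2+x_1y_1$, and $x_1y_1=0$ unless $z$ is a product. Unrolling these identities gives
$$r_k=\sum_{v=1}^M w_{vk}f_vg_v.$$
Here $f_v,g_v$ are the linear parts of the operands of the $v$th product. The number $w_{vk}$ is a sum, over paths from that product to the output, of products of signs and constant parts.

The same unrolling applies to the absolute DAG. Its polynomials have nonnegative coefficients, which dominate the original ones in modulus. With $L_v=\|f_v\|\|g_v\|\|w_v\|$, we obtain $\sum_vL_v\le\bar{\mathcal K}N^2$.

Suppose $L_v\ne0$, and split $f_v=f^a+f^b$ and $g_v=g^a+g^b$ according to the variables. The monomials $a_ib_j$ of $f_vg_v$ come from $f^ag^b+g^af^b$. This gives two terms, of masses $x(1-y)L_v$ and $y(1-x)L_v$, where $x=\|f^a\|/\|f_v\|$ and $y=\|g^a\|/\|g_v\|$. Their total mass is at most $L_v$, which proves the first inequality. Moreover,
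$$(x(1-y))^{2/3}+(y(1-x))^{2/3}\le\sqrt{x(1-y)}+\sqrt{y(1-x)}\le1.$$
Thus $\sum_\nu\ell_\nu^2\le\sum_vL_v^{2/3}$, and Hölder's inequality finishes the proof. ∎

*Proof of Theorem 3.1(1).* Every entry satisfies $1=|\sum_\nu t_\nu(e)|^{2/3}\le\sum_\nu|t_\nu(e)|^{2/3}$. By (2.1) and Lemma 3.2,
$$N^2\le\sum_\nu\ell_\nu^2\le M^{1/3}(\bar{\mathcal K}N^2)^{2/3}.$$
This says that $\bar{\mathcal K}^2\ge N^2/M$. ∎

The schoolbook algorithm attains equality. For large $S$, near equality would require a typical term to occupy a box of side about $\sqrt S$ and to account for about $S$ entries. The removal lemma then produces unwanted monomials that the other terms cannot cancel.

*Proof of Theorem 3.1(2).* See Appendix A. ∎

### 3.2. Construction

We identify $T$ with the form $\sum_{i,j}a_ib_jc_{i+j}$, where $c_k$ marks the output $r_k$. One multiplication on a box of side about $s$ will supply $s^{2-o(1)}$ entries, together with $O(s^3)$ unwanted monomials. The next lemma places the boxes so that all the unwanted monomials can be removed with few multiplications. It builds a set with several small projections, in the spirit of the arithmetic Kakeya problem [13].

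**Lemma 3.3.** *Let $P,P'\subset\mathbb Z^2$ be finite, nonempty and disjoint. There is a finite nonempty set $\Gamma\subset\mathbb Z^2\times\mathbb Z_{>0}$ such that the sets $\mathbf v+dP$, for $(\mathbf v,d)\in\Gamma$, are pairwise disjoint, and*
$$\Big|\bigcup_{(\mathbf v,d)\in\Gamma}(\mathbf v+dP')\Big|\le|\Gamma|.$$

*Proof.* Let $P'=\{\mathbf p_1,\dots,\mathbf p_h\}$ and let $g$ be a large integer. For $(n_1,\dots,n_h)\in[h]^h$, put
$$d=g^{h+1}+\sum_{l=1}^hn_lg^l,\qquad \mathbf v=-\sum_{l=1}^hn_lg^l\mathbf p_l.$$
Then
$$\mathbf v+d\mathbf p=g^{h+1}\mathbf p+\sum_{l=1}^hg^l\,n_l(\mathbf p-\mathbf p_l).$$
Base-$g$ expansions with signed digits of modulus less than $g/2$ are unique. For $\mathbf p\in P$ and $g$ large, this vector therefore determines $\mathbf p$ and each $n_l(\mathbf p-\mathbf p_l)$. Since $\mathbf p\ne\mathbf p_l$, it determines each $n_l$. This proves disjointness and $|\Gamma|=h^h$.

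For $\mathbf p=\mathbf p_l$ the vector does not depend on $n_l$, so it takes at most $h^{h-1}$ values. Summing over $l$ proves the bound. ∎

**Lemma 3.4.** *Let $B\subset[s]$ be nonempty and free of nontrivial three-term progressions. For some length $q\ge2$, there is a bilinear DAG without constants with*
$$S\ge\frac{s|B|}5,\qquad \bar{\mathcal K}\le\frac{13s^2}{|B|}.$$

*Proof.* **The pattern.** Put
$$P=\{(x,y):y\in[s],\ x-y\in B\},\qquad \Omega=[2s]\times[s]\times[3s].$$
Then $|P|=s|B|$. The triples $(x,y,x+y)$ with $(x,y)\in P$ lie in $\Omega$. Call every other triple of $\Omega$ *unwanted*.

For an unwanted triple $(x,y,z)$, at least one of the points
$$(x,y),\qquad(x,z-x),\qquad(z-y,y)$$
lies outside $P$. This is immediate if $z=x+y$. Otherwise, put $\delta=z-x-y\ne0$. The coordinate differences of the three points are $x-y$, $x-y-\delta$ and $x-y+\delta$, and these cannot all lie in $B$.

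Choose one such point for each unwanted triple, and let $P'$ be the set of chosen points. Take $\Gamma$ from Lemma 3.3, translated so that every $\mathbf v$ has nonnegative coordinates. Put
$$\Lambda=\bigcup_\Gamma(\mathbf v+dP),\qquad W=\bigcup_\Gamma(\mathbf v+dP').$$
Thus $|\Lambda|=|P||\Gamma|$ and $|W|\le|\Gamma|$.

**A partial product.** For each $(\mathbf v,d)\in\Gamma$, take the term
$$\Big(\sum_{x\in[2s]}a_{v_1+dx}\Big)\Big(\sum_{y\in[s]}b_{v_2+dy}\Big)\Big(\sum_{z\in[3s]}c_{v_1+v_2+dz}\Big),$$
of mass $6s^3$. These terms sum to $T_\Lambda=\sum_{(i,j)\in\Lambda}a_ib_jc_{i+j}$ plus the monomials that come from unwanted triples.

By the choice of $P'$, each of the latter monomials is divisible by
$$a_ib_j,\qquad a_ic_{i+j}\qquad\text{or}\qquad b_jc_{i+j}$$
for some $(i,j)\in W$. Assign each to one such divisor. The monomials assigned to one divisor add up to a single term, namely that divisor times a linear form with nonnegative integer coefficients.

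There are at most $3|W|\le3|\Gamma|$ of these correction terms, of total mass at most $6s^3|\Gamma|$. Subtracting them expresses $T_\Lambda$ by at most $4|\Lambda|/|P|$ terms, of total mass at most $12s^3|\Lambda|/|P|$.

**The full product.** Choose $m_0\ge2$ larger than every index used so far. Let $q=m_0^n$, and write $(i,j)\in[q]^2$ in base $m_0$.

If some pair of digits $(i_l,j_l)$ lies in $\Lambda$, take the least such position $l$. The pairs $(i,j)$ with the same $l$ and the same digits in all other positions form a set $(i^*,j^*)+m_0^l\Lambda$. These sets are disjoint. The substitution
$$a_i\mapsto a_{i^*+m_0^li},\qquad b_j\mapsto b_{j^*+m_0^lj},\qquad c_k\mapsto c_{i^*+j^*+m_0^lk}$$
transfers the decomposition of $T_\Lambda$ to each of them, with all indices in range.

The remaining pairs form a fraction $(1-|\Lambda|/m_0^2)^n$ of $[q]^2$. Choose $n\ge1$ so that this fraction is at most $1/|P|$, and use one term of mass $1$ for each remaining pair. Altogether, $T$ is a sum of at most $5q^2/|P|$ terms, of total mass at most $13s^3q^2/|P|$.

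Up to its sign, every term has nonnegative integer factors. Compute its two linear forms by repeated addition. Then add its product to, or subtract it from, each output the required number of times. In this DAG, $\sum_kr_k^+$ at the all-ones input equals the total mass. Both bounds follow. ∎

*Proof of Theorem 3.1(3).* With $B$ from Lemma 2.3, the DAG of Lemma 3.4 has
$$
\text{speed-up at least }\tfrac15s^2e^{-c_0\sqrt{\log s}},\qquad \bar{\mathcal K}\le13s\,e^{c_0\sqrt{\log s}}. \tag{3.1}
$$
Take $s=\lceil\sqrt S\,e^{c_1\sqrt{\log S}}\rceil$ with $c_1$ a large enough constant. ∎

*Remark 3.5.* Progression-free sets of fixed positive density would give, by Lemma 3.4, unbounded speed-ups with $\bar{\mathcal K}=O(\sqrt S)$. So Theorem 3.1(2) implies Roth's theorem on three-term progressions. This explains why its proof uses a tool as strong as the removal lemma.

### 3.3. Counting all operations

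So far we have counted only products and controlled only a mean. Recursion and staggered blocks remove both restrictions, at an arbitrarily small cost in the exponent.

**Theorem 3.6.** *For every $\eta>0$ there are $\varepsilon,C>0$ with the following property. For all $N\ge2$ and $1\le S\le N^\varepsilon$, there is a bilinear DAG without constants such that:*

- *it has at most $CN^2/S$ operations, additions included;*
- *$\mathcal K_k\le CS^{1/2+\eta}$ for every $k$ and all $a,b\in[1/2,1]^N$;*
- *every output has martingale length at most $C\log N$.*

*Proof.* See Appendix B. ∎

For these DAGs and inputs, the bound (1.1) is $O(S^{1/2+\eta}\sqrt{\log N}\,u)$ when $u\log N\le1$ and $\lambda$ is fixed. By Theorem 3.1(1), no DAG of this cost allows an exponent below $1/2$ in the bound on $\mathcal K_k$.

## 4. Lower bounds on the error under stochastic rounding

A large condition number limits what (1.1) can prove, but it does not imply a large error. We now bound the error itself from below. Constants of a DAG are rounded to nearest once, before the computation.

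**Lemma 4.1.** *Run a bilinear DAG under SR on fixed or random floating-point inputs. Let $\hat f_\nu,\hat g_\nu$ be the computed operands of its $\nu$th product, and let $d_\nu$ be the distance from $\hat f_\nu\hat g_\nu$ to the nearest floating-point number. Let $\hat w_{\nu k}$ be the weight of this product in the $k$th output when the last stage is evaluated exactly with the rounded constants. Then*
$$\mathbb E|\hat r_k-r_k|\ge\Big(\frac18\sum_\nu\hat w_{\nu k}^2\,(\mathbb Ed_\nu)^2\Big)^{1/2}.$$

*Proof.* Condition on the inputs and on the first stage. The absolute rounding errors $\zeta_\nu$ of the products are then independent. The last stage is linear and its roundings are unbiased. By Jensen's inequality, the conditional mean of $|\hat r_k-r_k|$ is at least $\mathbb E|c+\sum_\nu\hat w_{\nu k}\zeta_\nu|$, for a constant $c$. With independent copies $\zeta'_\nu$, this is at least
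$$\tfrac12\,\mathbb E\Big|\sum_\nu\hat w_{\nu k}(\zeta_\nu-\zeta_\nu')\Big|.$$

If $\hat f_\nu\hat g_\nu$ lies at a fraction $\theta$ of a gap of length $\Delta$, then $\mathbb E|\zeta_\nu-\zeta'_\nu|=2\theta(1-\theta)\Delta\ge d_\nu$. Each difference is distributed as its modulus times an independent uniform sign. Jensen's inequality in the moduli and Lemma 2.5 give the lower bound $(\frac18\sum_\nu\hat w_{\nu k}^2d_\nu^2)^{1/2}$. We remove the conditioning using convexity of the Euclidean norm. ∎

### 4.1. Bilinear algorithms

The relevant analogue of the mass sums the terms in quadrature. It obeys the same lower bound.

**Lemma 4.2.** *Suppose that $T=\sum_\nu t_\nu$ with at most $M=N^2/S$ terms. Put $F(i,j,k)=(\sum_\nu t_\nu(i,j,k)^2)^{1/2}$. Then $\sum_{i,j,k}F(i,j,k)\ge N^2\sqrt S$.*

*Proof.* For an entry $e=(i,j,k)$, put $\pi_\nu(e)=|t_\nu(e)|/\sum_\mu|t_\mu(e)|$. Then $\sum_\nu\pi_\nu(e)=1$ and $\pi_\nu(e)\le|t_\nu(e)|$. By the Cauchy–Schwarz inequality,
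$$\sum_{k'}F(i,j,k')\ge\sum_\nu\pi_\nu(e)^{1/2}\,|\alpha_{\nu i}\beta_{\nu j}|\,\ell_\nu.$$
Similar inequalities hold for the lines through $e$ in the other two directions. In each direction, distinct entries lie on distinct lines. Summing over $e$, averaging over the three directions and using (2.1), we get
$$
\sum F\ge\sum_\nu\ell_\nu\sum_e\pi_\nu(e)^{1/2}|t_\nu(e)|^{2/3}
\ge\sum_\nu\Big(\sum_e\pi_\nu(e)^{2/3}\Big)^{1/2}\sum_e\pi_\nu(e)^{7/6}.
$$
Since $\pi=(\pi^{2/3})^{1/3}(\pi^{7/6})^{2/3}$, Hölder's inequality shows that the $\nu$th summand is at least $(\sum_e\pi_\nu(e))^{3/2}$. The numbers $\sum_e\pi_\nu(e)$ add up to $N^2$. Convexity now gives $\sum F\ge M(N^2/M)^{3/2}=N^2\sqrt S$. ∎

**Theorem 4.3.** *For every bilinear DAG with speed-up $S$ there is $p_0$, depending on the DAG, with the following property. In every precision $p\ge p_0$ there are nonnegative floating-point inputs $a,b$, each with exactly one nonzero coefficient, such that under SR*
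$$\frac{\mathbb E\|\hat r-r\|}{\|r\|}\ge\frac{u\sqrt S}{200}.$$

*Proof.* Apply Lemma 4.2 to the terms given by the products of the DAG. It yields $(i,j)$ with $\sum_kF(i,j,k)\ge\sqrt S$. In this proof, $\alpha_\nu,\beta_\nu,w_\nu$ are the coefficient vectors of the DAG, without rescaling. Implied constants depend on the DAG, and limits are taken as $p\to\infty$.

Let $a_i=x$ and $b_j=y$ be independent and uniform on the $1/u$ floating-point numbers in $[1,2)$. Set all other coefficients to zero.

Fix $\nu$ with $\alpha_{\nu i}\beta_{\nu j}\ne0$. For every outcome,
$$\hat f_\nu=\alpha_{\nu i}x+O(u),\qquad \hat g_\nu=\beta_{\nu j}y+O(u).$$
Let $U,V\in[2^{p-1},2^p)$ be their integer significands. They are independent, because the forms in $a$ and in $b$ are computed separately. The exponent of $\hat f_\nu$ takes $O(1)$ values, so $U$ determines $x$ up to $O(1)$ choices. Each value of $U$ therefore has probability $O(u)$, and its probability vector has Euclidean norm $O(\sqrt u)$. The same holds for $V$.

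We use the classical estimate for bilinear exponential sums. For a fixed integer $h\ne0$, the matrix $(\exp(2\pi\mathrm i\,huUV))_{U,V}$ has order $1/u$. Any two rows are equal or orthogonal, and each row occurs at most $|h|$ times. Its spectral norm is thus at most $\sqrt{|h|/u}$, and
$$\mathbb E\exp(2\pi\mathrm i\,huUV)=O(\sqrt{|h|u})\to0.$$
By Weyl's criterion, $uUV$ modulo $1$ tends to the uniform distribution. Hence $\mathbb E\operatorname{dist}(uUV,\mathbb Z)\to1/4$.

The floating-point neighbours of $UV$ are multiples of $1/u$, and $UV<4/u^2$. After rescaling by a power of two,
$$d_\nu\ge\frac u4\,|\hat f_\nu\hat g_\nu|\operatorname{dist}(uUV,\mathbb Z).$$
Since $xy\ge1$, we obtain $\mathbb Ed_\nu\ge(1-o(1))\,u|\alpha_{\nu i}\beta_{\nu j}|/16$.

Finally, $\hat w_{\nu k}=w_{\nu k}+O(u)$. Summing Lemma 4.1 over $k$ gives
$$\mathbb E\|\hat r-r\|\ge(1-o(1))\frac{u\sqrt S}{32\sqrt2}.$$
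Some fixed pair $(x,y)$ achieves at least this average. We conclude from $\|r\|=xy<4$ and $128\sqrt2<200$. ∎

*Remark 4.4.* The exponent is sharp. Let $s\le N$ be powers of two. Cut the inputs into blocks of length $s$ and multiply each pair of blocks using fast Fourier transforms (FFTs) of length $2s$. With four real products per complex product, the speed-up is $s/8$.

To first order in $u$, such a transform has relative Euclidean error $O(u\log 2s)$ [10, Theorem 24.2]. Every Fourier coefficient of a block $a'$ has modulus at most $\|a'\|$. The product of blocks $a',b'$ therefore has Euclidean error $O(u\log2s)\|a'\|\|b'\|$, and its $\ell_1$ error is at most $\sqrt{2s}$ times larger. Summing the block products pairwise gives a first-order relative $\ell_1$ error of $O(u(\sqrt s\log2s+\log N))$ on nonnegative inputs.

### 4.2. Karatsuba polynomial multiplication

Let $N=2^n$, and let $\rho_n(a,b)=r_{N-1}$ be the central coefficient. Write $a_l,a_h$ and $b_l,b_h$ for the low and high halves of the inputs. The subtractive Karatsuba algorithm studied in [7] computes $\rho_0(a,b)=a_0b_0$ and
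$$
\rho_n(a,b)=\rho_{n-1}(a_l,b_l)+\rho_{n-1}(a_h,b_h)+\rho_{n-1}(a_h-a_l,\,b_l-b_h). \tag{4.1}
$$
The three summands may be added in any order.

**Theorem 4.5.** *Let $n\ge1$ and $p\ge6$. Under SR, all floating-point inputs $a,b\in[1/2,1]^N$ satisfy*
$$\frac{(\mathbb E|\hat\rho_n-\rho_n|^2)^{1/2}}{\rho_n}\le5e^{nu^2/4}\Big(\frac3{\sqrt2}\Big)^nu,$$
*and some such input satisfies*
$$\frac{\mathbb E|\hat\rho_n-\rho_n|}{\rho_n}\ge\frac1{384}\Big(\frac3{\sqrt2}\Big)^nu.$$

*Proof.* The upper bound is proved in Appendix C. For the lower bound, let $\chi_i=\pm1$ according as $i$ has an even or odd number of binary ones. Put
$$a_i=\tfrac34+\chi_ix,\qquad b_i=\tfrac34+\chi_iy,\qquad x=\tfrac18+2^{-p},\qquad y=\tfrac9{64}.$$
These coefficients are floating-point numbers in $[1/2,1]$.

The halves of a vector $(c+\chi_iz)_i$ are $(c+\chi_iz)_i$ and $(c-\chi_iz)_i$, and their difference is $\pm(2\chi_iz)_i$. Every subtraction in the first stage is therefore exact. A product reached through $j\ge1$ subtractions equals $\pm4^jxy$ before rounding. There are $\binom nj2^{n-j}$ such products, and each has weight $1$ in $\rho_n$.

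Now $xy=(2^p+2^{p-3}+9)\,2^{-p-6}$. The integer in parentheses is odd and lies between $2^p$ and $2^{p+1}$, where the floating-point numbers are the even integers. Hence $d_\nu=4^ju/128$ for these products. By Lemma 4.1,
$$
\mathbb E|\hat\rho_n-\rho_n|\ge\frac u{128}\Big(\frac18\sum_{j=1}^n\binom nj2^{n-j}16^j\Big)^{1/2}
=\frac u{128}\Big(\frac{18^n-2^n}8\Big)^{1/2}\ge\frac{18^{n/2}u}{384}.
$$
It remains to divide by $\rho_n\le2^n$. ∎

On $[1/2,1]^N$ the condition number of $\rho_n$ lies between $3^n/4$ and $4\cdot3^n$. For $nu\le1$ and fixed $\lambda$, the bound of [7] thus has order $3^n\sqrt n\,u$.

Theorem 4.5 and Chebyshev's inequality lower this to $O((3/\sqrt2)^nu)$. By the Paley–Zygmund inequality, the input above has an error of this order with probability bounded below by an absolute constant. For sufficiently small fixed $\lambda$, the bound of [7] on these inputs can therefore be improved by a factor $\Theta(\sqrt{N\log N})$, and by no more.

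## 5. Scope and open questions

The DAGs of Section 3 establish an exponent and are not practical. The base length $q$ is enormous, and the exponent $\varepsilon$ in Theorem 3.6 is correspondingly small. We do not claim that they are more accurate than FFT methods. Our lower bounds on $\bar{\mathcal K}$ are uniform in $N$, but we do not know whether $\bar{\mathcal K}=S^{1/2+o(1)}$ is possible when $S$ is a fixed power of $N$.

Theorem 4.3 fixes the DAG before the precision. It does not cover DAGs tailored to the precision, such as those that split their operands to simulate double-word arithmetic. Algorithms that inspect the exponents of their inputs, such as [3], lie outside the sum-product model.

## 6. Conclusion

Among sum-product algorithms for polynomial multiplication with speed-up at least $S$ and unrestricted length, the best mean condition number lies between $\omega(\sqrt S)$ and $\sqrt S\,e^{O(\sqrt{\log S})}$. This limits what the martingale bound of [7] can give for any fast algorithm. For fixed bilinear algorithms in high precision, a factor $\sqrt S$ is also present in the actual worst-case $\ell_1$ error. For Karatsuba's central coefficient on inputs in $[1/2,1]$, the true growth exponent is $\log_23-\frac12$, whereas the condition number gives $\log_23$.

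## Appendix A. The square root is not attained

*Proof of Theorem 3.1(2).* Put $\sigma=\sqrt S$, so that $M=N^2/\sigma^2$. Assume $\sigma\ge1$ and $\bar{\mathcal K}\le C\sigma$. We bound $\sigma$ in terms of $C$.

**Step 1: truncation.** Take the terms of Lemma 3.2 and put $\mu_\nu=\max(1,\ell_\nu/\sigma)$. Then
$$\sum_\nu\mu_\nu\ell_\nu^2\le2M\sigma^2+\frac1\sigma\sum_\nu\ell_\nu^3\le(2+C)N^2.$$
For any triple, define
$$h(i,j,k)=\sum_\nu\mu_\nu\big(|\alpha_{\nu i}\beta_{\nu j}|+|\alpha_{\nu i}w_{\nu k}|+|\beta_{\nu j}w_{\nu k}|\big).$$
The sum of $h$ over the entries is at most $3(2+C)N^2$. Put $H=6(2+C)$ and call an entry *good* if $h(e)\le H$. At least $N^2/2$ entries are good.

Let $\varepsilon=H^{-4}/3$. In $\alpha_\nu,\beta_\nu,w_\nu$, replace by zero all coordinates of modulus less than $\varepsilon\mu_\nu$. Denote the resulting tensor by $\bar t_\nu=\bar\alpha_\nu\otimes\bar\beta_\nu\otimes\bar w_\nu$, and the supports of its factors by $X_\nu,Y_\nu,Z_\nu$. Each support has at most $\ell_\nu/(\varepsilon\mu_\nu)\le\sigma/\varepsilon$ elements.

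Wherever $\bar t_\nu\ne t_\nu$, we have $\bar t_\nu=0$ and one factor of $t_\nu$ has modulus less than $\varepsilon\mu_\nu$. Hence, at every triple,
$$
\Big|T-\sum_\nu\bar t_\nu\Big|\le\varepsilon h. \tag{A.1}
$$

Say that $\nu$ *touches* the entry $(i,j,k)$ if at least two of the conditions $i\in X_\nu$, $j\in Y_\nu$, $k\in Z_\nu$ hold. The size of the supports and the definition of $h$ give three facts.

- A term touches at most $3\sigma^2/\varepsilon^2$ entries.
- A good entry is touched by at most $D=\lceil H/\varepsilon^2\rceil$ terms.
- If $\nu$ touches a good entry $(i,j,k)$, then $|\bar\alpha_{\nu i}|,|\bar\beta_{\nu j}|,|\bar w_{\nu k}|\le H/\varepsilon$.

**Step 2: clusters of terms.** We use thresholds $1=\tau_0>\tau_1>\dots>\tau_{D^2}>0$. Step 4 specifies $\tau_{l+1}$ as a function of $C$ and $\tau_l$, so all thresholds depend only on $C$.

Let $G_l$ be the graph in which two terms are adjacent if at least $\tau_l\sigma^2$ good entries are touched by both. These graphs increase with $l$. By the first two facts, $G_l$ has maximum degree at most $3D/(\varepsilon^2\tau_l)$.

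Fix a good entry $e$. The terms touching $e$ form fewer than $D^2$ pairs. For some $l<D^2$, the graphs $G_l$ and $G_{l+1}$ therefore induce the same graph on these terms. For each connected component $Q$ of this induced graph, put $s_Q(e)=\sum_{\nu\in Q}\bar t_\nu(e)$. By (A.1) and (2.1),
$$\sum_Qs_Q(e)\ge1-\varepsilon H\ge\frac12,\qquad \sum_Q|s_Q(e)|^{2/3}\le\sum_\nu|t_\nu(e)|^{2/3}\le\frac H3.$$
Thus some component $Q$ satisfies
$$
|s_Q(e)|\ge\Big(\frac3{2H}\Big)^3>3H^{-3}. \tag{A.2}
$$
Choose such a $Q$, and choose $\nu_0\in Q$ with $\bar t_{\nu_0}(e)\ne0$.

**Step 3: many entries with one label.** Put $\xi=\varepsilon^2/(3DH^5)$. The *label* of a good entry $e=(i,j,k)$ consists of $l$, $\nu_0$, $Q$ and the integers
$$\lfloor\bar\alpha_{\nu i}/\xi\rfloor,\quad\lfloor\bar\beta_{\nu j}/\xi\rfloor,\quad\lfloor\bar w_{\nu k}/\xi\rfloor\qquad(\nu\in Q).$$
There are at most $2M$ choices of $\nu_0$. The set $Q$ lies within distance $D$ of $\nu_0$ in $G_l$, and the listed integers are bounded in terms of $C$. The number of labels with a given $l$ is therefore at most $B_lM$, where $B_l$ depends only on $C$ and $\tau_l$.

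Some $l$ is used by at least $N^2/(2D^2)$ good entries. So there is a set $E$ of good entries with a common label such that
$$\frac{\sigma^2}{2D^2B_l}\le|E|\le\frac{\sigma^2}{\varepsilon^2}.$$
The upper bound holds because $E\subset X_{\nu_0}\times Y_{\nu_0}\times Z_{\nu_0}$.

Form the tripartite graph on $X_{\nu_0},Y_{\nu_0},Z_{\nu_0}$ whose edges are the coordinate pairs of the entries of $E$. Add isolated vertices to reach $\lceil3\sigma/\varepsilon\rceil$ vertices. The entries of $E$ are edge-disjoint triangles. By Lemma 2.4, the graph has at least $\gamma_l\sigma^3$ triangles, where $\gamma_l>0$ depends only on $C$ and $\tau_l$.

**Step 4: terms outside the cluster.** For $\nu\notin Q$, let $n_\nu$ be the number of entries of $E$ that $\nu$ touches. If $\nu$ touches some $e\in E$, then it is not adjacent to $\nu_0$ in $G_{l+1}$, because $Q$ is a component of the graph induced at $e$. Since $\nu_0$ touches all of $E$, we get $n_\nu<\tau_{l+1}\sigma^2$.

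If $\bar t_\nu$ is nonzero on a triangle, each edge of that triangle belongs to an entry of $E$ touched by $\nu$. A tripartite graph with at most $n_\nu$ edges between any two parts has at most $n_\nu^{3/2}$ triangles, by the Cauchy–Schwarz inequality. Also $\sum_\nu n_\nu\le D|E|$. The number of triangles on which some $\bar t_\nu$ with $\nu\notin Q$ is nonzero is therefore at most
$$\sum_{\nu\notin Q}n_\nu^{3/2}\le D\varepsilon^{-2}\sqrt{\tau_{l+1}}\;\sigma^3.$$
We choose $\tau_{l+1}<\tau_l$ so that $D\varepsilon^{-2}\sqrt{\tau_{l+1}}\le\gamma_l/2$. At least $\gamma_l\sigma^3/2$ triangles remain.

**Step 5: every remaining triangle is an entry.** Let $(i,j,k)$ be one of them. Each of its edges belongs to a good entry, so $h(i,j,k)\le3H$. By (A.1),
$$\Big|T(i,j,k)-\sum_{\nu\in Q}\bar t_\nu(i,j,k)\Big|\le3\varepsilon H=H^{-3}.$$
Fix $e\in E$. Each of $i,j,k$ occurs in an entry with the same label as $e$. For $\nu\in Q$, the three factors of $\bar t_\nu(i,j,k)$ are thus within $\xi$ of those of $\bar t_\nu(e)$, and all have modulus at most $H/\varepsilon$. Hence
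$$\Big|\sum_{\nu\in Q}\bar t_\nu(i,j,k)-s_Q(e)\Big|\le3D\xi(H/\varepsilon)^2=H^{-3}.$$

Together with (A.2), these inequalities give $T(i,j,k)\ne0$. So $k=i+j$, and the triangle is the entry of $E$ that contains the edge $(i,j)$. It follows that $\gamma_l\sigma^3/2\le|E|\le\sigma^2/\varepsilon^2$. Therefore $\sigma\le\max_{l<D^2}2/(\gamma_l\varepsilon^2)$, which depends only on $C$. ∎

## Appendix B. Counting all operations

*Proof of Theorem 3.6.* By (3.1), we can fix a DAG from Lemma 3.4, of length $q$, with $R$ products and total mass $L$, such that
$$S_*=q^2/R\ge2,\qquad K_*=L/q^2\le S_*^{1/2+\eta}.$$
The outputs are linearly independent, so $R\ge2q-1>q$. All implied constants below depend only on $\eta$.

**Recursion.** To multiply inputs of length $N_0=q^n$, cut each into $q$ blocks. Form the linear combinations of blocks prescribed by the base DAG, compute the $R$ products recursively, and add or subtract their shifts.

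The operation count satisfies $C_n\le RC_{n-1}+O(q^n)$, so $C_n=O(R^n)$. The depth is $O(n+1)$. Let $\phi_t$ be the $t$th output of the absolute DAG at the all-ones input. Each recursive call of the absolute DAG receives constant vectors. Bilinearity and induction then give $\sum_t\phi_t=L^n$.

Take the least $n\ge0$ with $S_*^n\ge S$. Then $K_*^n=O(S^{1/2+\eta})$ and $N_0\le qS^\theta$, where $\theta=\log q/\log S_*$. Set $\varepsilon=1/(1+2\theta)$.

**Staggered blocks.** Partition $\mathbb Z^2$ into the squares
$$(IN_0+[N_0])\times(JN_0+I+[N_0]),\qquad I,J\in\mathbb Z.$$
Use the recursive algorithm on each square contained in $[N]^2$. Multiply the remaining pairs $(i,j)\in[N]^2$, at most $4NN_0$ in number, individually. Sum the contributions to each output pairwise.

Let $n_k$ be the number of pairs in $[N]^2$ with $i+j=k$. If $n_k<N_0^2$, compute $r_k$ by the schoolbook formula instead, again with pairwise summation. The total number of operations is
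$$O\big((N/N_0)^2R^n+NN_0+N_0^4\big)=O(N^2/S),$$
because $(N/N_0)^2R^n=N^2/S_*^n$ and $S^{1+2\theta}\le N$.

The depth is $O(\log N)$. In [7], the martingale length is $0$ at a leaf, $\max(m_x,m_y)+1$ at a sum or difference, and $m_x+m_y+1$ at a product. In a bilinear DAG without constants it is therefore at most twice the depth.

**Condition numbers.** The outputs with $n_k<N_0^2$ have $\mathcal K_k=1$. Consider any other output, first at the all-ones input.

The square $(I,J)$ has output offset $(I+J)N_0+I$. The squares with a given $I$ therefore contribute to $r_k^+$ at most the sum of the $\phi_t$ with $t\equiv k-I\pmod{N_0}$. Any $N_0$ consecutive values of $I$ contribute at most $L^n$ in total.

A square contributes only if it contains a pair with $i+j=k$. This confines $I$ to at most $n_k/N_0+2$ consecutive values. Including the individual products and using $n_k\ge N_0^2$, we find
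$$r_k^+\le(n_k/N_0^2+3)L^n+n_k\le(4K_*^n+1)\,n_k.$$
For inputs in $[1/2,1]^N$, the value $r_k^+$ is no larger, and $r_k\ge n_k/4$. Thus $\mathcal K_k\le16K_*^n+4=O(S^{1/2+\eta})$. ∎

## Appendix C. Karatsuba polynomial multiplication

*Proof of the upper bound in Theorem 4.5.* The rounded differences in (4.1) are independent and unbiased. By bilinearity and induction, $\mathbb E\hat\rho_n=\rho_n$.

Let $V_n$ be the supremum of the variance of $\hat\rho_n$ over floating-point inputs in $[-1,1]^N$. Gaps in $[-1,1]$ have length at most $u/2$, so $V_0\le u^2/16$.

For $n\ge1$, the three computed summands of (4.1) are independent. The first two have variance at most $V_{n-1}$ each.

For the third, let $\hat f,\hat g\in[-2,2]^{N/2}$ be the rounded differences. Scaling by two commutes with SR, so its variance conditional on $\hat f,\hat g$ is at most $16V_{n-1}$. Its conditional mean is $\sum_i\hat f_i\hat g_{N/2-1-i}$. The factors here are independent, have modulus at most $2$, and have variance at most $u^2/4$. This sum therefore has variance at most $(N/2)\cdot2u^2=2^nu^2$. The three variances add up to at most $18V_{n-1}+2^nu^2$.

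Rounding a random variable $z$ adds at most $\frac{u^2}4\big(\operatorname{Var}z+(\mathbb Ez)^2\big)$ to its variance. Every partial sum in (4.1) has mean of modulus at most $(1+1+4)2^{n-1}=3\cdot2^n$. Accounting for the two additions gives
$$V_n\le\Big(1+\frac{u^2}4\Big)^2\Big(18V_{n-1}+2^nu^2+\frac92\,4^nu^2\Big)\le e^{u^2/2}\big(18V_{n-1}+5\cdot4^nu^2\big).$$
It follows that
$$V_n\le e^{nu^2/2}\,18^nu^2\Big(\frac1{16}+5\sum_{l\ge1}\Big(\frac29\Big)^l\Big)\le\frac32\,e^{nu^2/2}\,18^nu^2.$$
For inputs in $[1/2,1]^N$ we have $\rho_n\ge2^n/4$. Since $4\sqrt{3/2}<5$, the stated bound follows. ∎
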